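\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Where SMOP stops: A dimension threshold for convergence to minimax points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic trust region method SMOP treats a problem with $q$ objectives and $n$ variables by decreasing the largest objective. It accepts a step only if the radius is small compared with an estimate of the marginal function, so any Pareto critical point can bring it to a halt. The known theory says only that the accumulation points are Pareto critical. We ask whether the method reaches a stationary point of its own minimax problem when the subproblems are solved to the accuracy of the models. The answer changes at $n=q+1$. If $n\geq q+1$, then for almost every twice continuously differentiable problem the whole sequence of iterates converges almost surely to a single stationary point of the maximum of the objectives. If $n\leq q$, this fails on an open set of strongly convex problems. For subsampled models we extend the positive result to every higher smoothness class when $n\geq 2q-1$, which is again the exact threshold for two objectives.
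\end{abstract}

\section{Introduction}
A multi-objective problem
\begin{equation}\label{mop}
\min_{x\in\R^n}f(x)=\min_{x\in\R^n}(f_1(x),\dots,f_q(x))^T,\qquad q\geq2,
\end{equation}
usually has a continuum of solutions. For generic smooth objectives and $n\geq q$, the Pareto critical points form a set of dimension $q-1$, see \cite{Smale}. Knowing that a method approaches this set therefore says little about the compromise it selects. If $f_i$ is the loss of a classifier on the $i$-th group of data, the set contains the classifiers fitted to one group only. It also contains those that minimize the worst loss
\[
\phi(x)=\max_{i\in\{1,\dots,q\}}f_i(x).
\]

Trust region methods for \eqref{mop} are studied in \cite{VOS,TE}, where stationarity is measured by the marginal function $\omega$ of \cite{FS}. The method SMOP of Kreji\'c, Krklec Jerinki\'c and Rute\v{s}i\'c \cite{SMOP} combines this approach with the random models of \cite{BSV,CMS}. It drives $\omega(x_k)$ to zero almost surely \cite[Theorem 6]{SMOP}. For the later method ASMOP the same is proved along a subsequence \cite{ASMOP}. Neither result shows that the iterates converge, or locates their accumulation points within the Pareto critical set.

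SMOP is asymmetric by design. Its model and its ratio test concern $\phi$, while its second acceptance test compares the radius with an estimate of $\omega$. This distinguishes it from trust region methods for composite problems \cite{GJV,DG}, which use a stationarity measure of $\phi$ itself. Near a Pareto critical point the radius of SMOP has to be small, even if $\phi$ is still steep there. The steps may then become summable too early, which is also how probabilistic direct search fails in \cite{HZ}. It is natural to ask whether this really happens, or whether SMOP reaches a stationary point of $\phi$ after all.

The closest results of this kind concern the avoidance of saddle points by gradient methods \cite{Lee}, by line search methods \cite{MB}, and by subgradient methods on generic nonsmooth problems \cite{DDJ}. They use an unstable direction at the point to be avoided. In our problem nothing repels the iterates, and the difficulty is already present for convex objectives. One expects a path of descent to miss a set of codimension $n-q+1\geq2$. However, the step lengths, and hence the path, depend on the distance to that very set.

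\subsection{Contributions}
We consider SMOP with subproblems solved exactly, or up to an error of the same order as the model error. For $n\geq q+1$ we prove almost sure convergence of the whole sequence to a stationary point of $\phi$, for almost every $C^2$ problem (Theorem \ref{main}). Thus the $(q-1)$-dimensional target set of \cite{SMOP} is replaced by a countable one. The model errors may be absent, biased or chosen adaptively. For $n\leq q$ the conclusion fails on an open set of problems (Theorem \ref{negative}), so the threshold is exact.

The proof of Theorem \ref{main} uses perturbations that are rough at small scales. A second argument, which counts the possible sequences of successful and unsuccessful iterations, covers almost every $C^\nu$ problem, $3\leq\nu\leq\infty$, for subsampled models and $n\geq2q-1$ (Theorem \ref{smooth}).

``Almost every'' is meant in the sense of prevalence \cite{HSY}. Random series of localized functions are a known tool for proving prevalence, see \cite{FJ}. The passage from a small set of stationary points to convergence of the whole sequence is also standard, see \cite{DDJ}.

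\section{Preliminaries}
We write $B(x,\delta)$ for a closed Euclidean ball and $\co$ for the convex hull. The iterates are assumed in \cite{SMOP} to be uniformly bounded. Accordingly, we fix a closed ball $\B\subset\R^n$ and regard a problem as an element of $C^\nu=C^\nu(\B,\R^q)$, $2\leq\nu\leq\infty$. Let $I(x)=\{i:f_i(x)=\phi(x)\}$ and $\partial\phi(x)=\co\{\nabla f_i(x):i\in I(x)\}$. The marginal function is
\begin{equation}\label{omega}
\omega(x)=-\min_{\|d\|\leq1}\max_i\langle\nabla f_i(x),d\rangle=\dist\big(0,\co\{\nabla f_1(x),\dots,\nabla f_q(x)\}\big).
\end{equation}
A point is Pareto critical if $\omega(x)=0$, and stationary for $\phi$ if $0\in\partial\phi(x)$. The second property implies the first.

At iteration $k$, approximations $\tilde f_i$, $g_i$ and $H_k^i$ of the objectives and their derivatives define the models
\begin{equation}\label{model}
\tilde m_{k,i}(d)=\tilde f_i(x_k)+\langle g_i(x_k),d\rangle+\tfrac12\langle d,H_k^id\rangle,\qquad \tilde m_k=\max_i\tilde m_{k,i}.
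\end{equation}
We set $\tilde\phi=\max_i\tilde f_i$, and define $\omega_m$ by \eqref{omega} with $g_i$ in place of $\nabla f_i$. Notice that the distance in \eqref{omega} changes by at most $\varepsilon$ if each vector changes by at most $\varepsilon$.

\begin{definition}\cite{HSY}.
A Borel set $\mathcal S\subset C^\nu$ is shy if there is a random element $u$ of $C^\nu$, with values in a compact set, such that $f^0+u\in\mathcal S$ has probability zero for every $f^0\in C^\nu$. A property holds for almost every $f\in C^\nu$ if it holds outside a shy set.
\end{definition}
In finite dimensions this notion reduces to Lebesgue measure zero. Countable unions of shy sets are shy, and nonempty open sets are not \cite{HSY}.

\subsection{Stochastic framework}
An element $v$ of a probability space $(\Omega,\mathcal F,P)$ contains all random numbers used by the method. A problem $f$ and an outcome $v$ determine a run, with iterates $x_k$ and radii $\delta_k$. A run is terminated if a trust region is not contained in $\B$. We fix positive constants $c_f,c_g,c_e,c_h$.

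\begin{definition}
Iteration $k$ is accurate if, for all $i$ and all $\|d\|\leq\delta_k$,
\begin{gather*}
|f_i(x_k+d)-\tilde m_{k,i}(d)|\leq c_f\delta_k^2,\qquad
\|\nabla f_i(x_k+d)-\nabla\tilde m_{k,i}(d)\|\leq c_g\delta_k,\\
|f_i(x_k+d)-\tilde f_i(x_k+d)|\leq c_e\delta_k^2.
\end{gather*}
A run is regular if $\|\nabla^2f_i\|\leq c_h$ on $\B$ for all $i$, all trust regions lie in $\B$, and all but finitely many iterations are accurate.
\end{definition}
The first two inequalities express full linearity. Under Assumptions 1--3 of \cite{SMOP} they imply the third \cite[Lemma 3]{SMOP}. Assumptions 4--6 there require bounded iterates and full linearity of all $q$ models with conditional probability at least $\alpha_k^q$, where $\sum_k(1-\alpha_k^q)<\infty$. By the Borel--Cantelli lemma, \emph{almost every run is regular under the assumptions of} \cite{SMOP}, if $\B$ is large enough. We therefore state our results for regular runs.

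\section{Algorithm}
We consider the method of \cite{SMOP} in the following form.

\medskip\noindent{\bf Algorithm 1.} \textit{(SMOP with accurate subproblem solutions)}
\begin{itemize}
\item[] Step 0. Choose $x_0$, $0<\delta_0<\delta_{\max}$, $\Theta>0$, $c_s\geq0$ and $\gamma_1,\eta_1\in(0,1)$. Put $\gamma_2=1/\gamma_1$ and $k=0$.
\item[] Step 1. Build the models \eqref{model}.
\item[] Step 2. Choose $d_k\in B(0,\delta_k)$ with
\begin{equation}\label{solve}
\tilde m_k(d_k)\leq\min_{\|d\|\leq\delta_k}\tilde m_k(d)+c_s\delta_k^2.
\end{equation}
\item[] Step 3. Call the iteration successful if $\tilde m_k(d_k)<\tilde m_k(0)$,
\[
\rho_k:=\frac{\tilde\phi(x_k)-\tilde\phi(x_k+d_k)}{\tilde m_k(0)-\tilde m_k(d_k)}\geq\eta_1\quad\text{and}\quad\omega_m(x_k)>\Theta\delta_k.
\]
In that case put $x_{k+1}=x_k+d_k$ and $\delta_{k+1}=\min\{\delta_{\max},\gamma_2\delta_k\}$. Otherwise put $x_{k+1}=x_k$ and $\delta_{k+1}=\gamma_1\delta_k$.
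\item[] Step 4. Increase $k$ by one and return to Step 1.
\end{itemize}

Step 2 of \cite{SMOP} asks only for a Cauchy decrease. The exact minimizer provides it, so Algorithm 1 with $c_s=0$ is an instance of SMOP. For $c_s>0$ the Cauchy condition may be imposed as well, but we do not use it. For linear models the subproblem is convex.

Some condition like \eqref{solve} is necessary for our question. The experiments of \cite{SMOP} use the scaled multi-gradient step, which need not satisfy \eqref{solve} and is not covered here. With exact data and $\Theta\geq c_h$, that step decreases every objective whenever it is accepted. It cannot reach a minimizer of $\phi$ at which some objective is larger than at $x_0$.

The following lemma shows that \eqref{solve} nearly determines the step. Let $c_0=2c_f+c_s+c_h$.

\begin{lemma}\label{step}
Suppose that $\|\nabla^2f_i\|\leq c_h$ on $\B$ for all $i$, that $B(x_k,\delta_k)\subset\B$, and that iteration $k$ is accurate. Then
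\begin{equation}\label{nearopt}
\phi(x_k+d_k)\leq\min_{B(x_k,\delta_k)}\phi+(2c_f+c_s)\delta_k^2.
\end{equation}
Suppose also that $\phi=\max_{i\in I}f_i$ on $B(x_k,\delta_k)$ and $\dist(0,\co\{\nabla f_i(x_k):i\in I\})\geq\kappa>0$. Then there are convex weights $\lambda_i$, $i\in I$, such that, with $p=\sum_{i\in I}\lambda_i\nabla f_i(x_k)$,
\begin{gather}
\phi(x_k+d_k)\leq\phi(x_k)-\kappa\delta_k+c_0\delta_k^2,\label{slope}\\
\phi(x_k+d_k)\leq\sum_{i\in I}\lambda_if_i(x_k+d_k)+c_0\delta_k^2,\label{compl}\\
\big\|d_k+\delta_kp/\|p\|\big\|^2\leq2c_0\delta_k^3/\kappa.\label{direction}
\end{gather}
\end{lemma}
\begin{proof}
Inequality \eqref{nearopt} follows from \eqref{solve} and $|\phi(x_k+d)-\tilde m_k(d)|\leq c_f\delta_k^2$. By the minimax theorem there are convex weights such that, with $\bar f=\sum_{i\in I}\lambda_if_i(x_k)$,
\[
\min_{\|d\|\leq\delta_k}\max_{i\in I}\{f_i(x_k)+\langle\nabla f_i(x_k),d\rangle\}=\bar f-\delta_k\|p\|.
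\]
Taylor's formula and \eqref{nearopt} give
\begin{align*}
\bar f+\langle p,d_k\rangle-\tfrac{c_h}2\delta_k^2&\leq\sum_{i\in I}\lambda_if_i(x_k+d_k)\\
&\leq\phi(x_k+d_k)\leq\bar f-\delta_k\|p\|+(c_0-\tfrac{c_h}2)\delta_k^2.
\end{align*}
Since $\bar f\leq\phi(x_k)$ and $\langle p,d_k\rangle\geq-\delta_k\|p\|$, we obtain \eqref{slope} and \eqref{compl}. The outer terms give $\langle p,d_k\rangle+\delta_k\|p\|\leq c_0\delta_k^2$, and \eqref{direction} follows by expanding the square.
\end{proof}

\section{Convergence analysis}
Lemmas \ref{success} and \ref{stall} show that a regular run has only one way to fail: it converges, along a path of finite length, to a Pareto critical point that is not stationary for $\phi$. Lemma \ref{cover} confines such a limit to a thin set determined by any late iterate. We then introduce a random perturbation of the problem, list its basic properties in Lemma \ref{generic}, and prove Theorem \ref{main}. Lemma \ref{linear} and Theorem \ref{smooth} treat smoother problems. The letter $C$ denotes constants that do not depend on the iteration or on the scale under consideration.

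\begin{assumption}\label{A1}
$\Theta\geq c_g+2c_f+c_s+(2\gamma_2+1)c_h$.
\end{assumption}

\begin{assumption}\label{A2}
At iteration $k$ the method queries finitely many points of $B(x_k,\delta_k)$, among them $x_k$. Every decision and every computed quantity, including the next query point, is a measurable function of $v$ and of the values and first two derivatives of $f$ at the points queried so far. These functions are the same for all $f$.
\end{assumption}

A lower bound on $\Theta$, with different constants, is also required in \cite{SMOP}. Assumption \ref{A2} limits what the models may depend on; exact derivatives need not be available. It covers exact models, finite differences, interpolation and subsampling. In the last case the deviations of the terms of a finite sum from their mean are held fixed, so perturbing $f_i$ means adding the same function to each term.

\begin{lemma}\label{success}
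Assume that A\ref{A1} holds. If iteration $k$ is successful and satisfies the hypotheses of \eqref{nearopt}, then $\phi(x_{k+1})\leq\phi(x_k)-c_h\delta_k^2$, and $\|x_k-x\|>(2\gamma_2+1)\delta_k$ for every Pareto critical $x\in\B$.
\end{lemma}
\begin{proof}
We have $\omega(x_k)\geq\omega_m(x_k)-c_g\delta_k>(\Theta-c_g)\delta_k$. By \eqref{omega}, the minimum in \eqref{nearopt} is at most $\phi(x_k)-\omega(x_k)\delta_k+c_h\delta_k^2/2$, which gives the first claim. The second follows from $\omega(x_k)\leq c_h\|x_k-x\|$.
\end{proof}

We say that a run \emph{stalls} at $x^*$ if $x_k\to x^*$, $\omega(x^*)=0$ and $0\notin\partial\phi(x^*)$. Let $s_k$ be the sum of $\delta_{k'}$ over all successful iterations $k'\geq k$.

\begin{lemma}\label{stall}
Assume that A\ref{A1} holds. In a regular run $\delta_k\to0$. If the run has an accumulation point $x^*$ with $0\notin\partial\phi(x^*)$, then it stalls at $x^*$, and the following hold for all large $k$, with $I=I(x^*)$.
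\begin{itemize}
\item[a)] $\tilde m_k=\max_{i\in I}\tilde m_{k,i}$ on $B(0,\delta_k)$, and iteration $k$ is successful if and only if $\omega_m(x_k)>\Theta\delta_k$.
\item[b)] $\|x_k-x^*\|\leq s_k\leq C\|x_k-x^*\|$. If $x^*$ is not an iterate, then $\delta_k\leq\frac12\|x_k-x^*\|$.
\item[c)] If $k$ is successful, there is $p_k\in\partial\phi(x^*)$ such that, for all $p\in\partial\phi(x^*)$,
\[
\big\|d_k+\delta_kp_k/\|p_k\|\big\|\leq C\delta_ks_k^{1/2},\qquad\langle p-p_k,x_{k+1}-x^*\rangle\leq Cs_k^2.
\]
\item[d)] $\|x_k-x^*-t_k\pi_k\|\leq Cs_k^{3/2}$ for some $\pi_k\in\partial\phi(x^*)$ and $t_k\in[s_k/C,Cs_k]$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma \ref{success}, $\phi(x_k)$ is eventually nonincreasing and the successful radii are square summable. A radius is at most $\gamma_2$ times the latest successful radius, and the radii decrease geometrically if there are no further successes. Hence $\delta_k\to0$.

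Let $\kappa=\frac12\dist(0,\partial\phi(x^*))$. Choose $\varrho>0$ such that, on $B(x^*,2\varrho)\cap\B$, we have $f_i\leq\phi-\varrho$ for $i\notin I$ and $\dist(0,\co\{\nabla f_i:i\in I\})\geq\kappa$. If $k$ is large and $x_k\in B(x^*,\varrho)$, then \eqref{slope} gives
\begin{equation}\label{drop}
\phi(x_k+d_k)\leq\phi(x_k)-\kappa\delta_k/2.
\end{equation}
Since $\phi(x_k)$ eventually decreases to $\phi(x^*)$, there is a large $k$ with $\|x_k-x^*\|+\frac2\kappa(\phi(x_k)-\phi(x^*))<\varrho$. Summing \eqref{drop} over successful iterations, we see by induction that all later iterates stay in $B(x^*,\varrho)$. Consequently $s_k\leq\frac2\kappa(\phi(x_k)-\phi(x^*))$ for all large $k$. This proves $x_k\to x^*$ and the first part of b).

The first part of a) holds once $2c_f\delta_k^2<\varrho$. By \eqref{drop}, the denominator of $\rho_k$ is at least $\kappa\delta_k/2-2c_f\delta_k^2$. The numerator differs from it by at most $(c_e+c_f)\delta_k^2$, so $\rho_k\to1$, and a) follows. Infinitely many iterations are unsuccessful, and the late ones satisfy $\omega(x_k)\leq(\Theta+c_g)\delta_k$. Thus $\omega(x^*)=0$.

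If $x^*$ is not an iterate, there are infinitely many successes. After a late one, Lemma \ref{success} gives $\|x_{k+1}-x^*\|\geq2\gamma_2\delta_k\geq2\delta_{k+1}$. Unsuccessful iterations preserve this inequality, which completes b).

For c), take the weights from Lemma \ref{step} and put $p_k=\sum_{i\in I}\lambda_i\nabla f_i(x^*)$. The numbers $\delta_k$, $\|x_k-x^*\|$ and $\|x_{k+1}-x^*\|$ are at most $s_k$. The first inequality therefore follows from \eqref{direction}, and the second by expanding \eqref{compl} about $x^*$. Summing the first inequality over all successful $k'\geq k$ gives d) with $t_k=\sum\delta_{k'}/\|p_{k'}\|$.
\end{proof}

Given an index set $I$ and an integer $M\geq1$, let $\Gamma(y,r)$ be the set of $x\in\B$ with the following properties:
\begin{itemize}
\item[(i)] the values $f_i(x)$, $i\in I$, coincide;
\item[(ii)] $\|\sum_{i\in I}\mu_i\nabla f_i(x)\|\geq\|\mu\|/M$ whenever $\sum_{i\in I}\mu_i=0$;
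\item[(iii)] $\|y-x-t\pi\|\leq Mr^{3/2}$ for some $t\in[0,Mr]$ and $\pi\in\co\{\nabla f_i(x):i\in I\}$.
\end{itemize}
This set increases with $r$ and \emph{does not depend on the objectives outside $I$}. Condition (ii) holds for large $M$ if the gradients involved are affinely independent.

\begin{lemma}\label{cover}
For $0<r\leq1$, the set $\Gamma(y,r)$ is covered by at most $Cr^{-1/2}$ sets of diameter at most $Cr^{3/2}$. The constant depends only on $M$, $q$ and a bound on $\|f\|_{C^2}$.
\end{lemma}
\begin{proof}
Divide $[0,Mr]$ into $O(r^{-1/2})$ intervals of length at most $r^{3/2}$. Let $x,x'\in\Gamma(y,r)$ have their parameters $t,t'$ in the same interval, and let
\[
D=\spn\{\nabla f_i(x)-\nabla f_{i'}(x):i,i'\in I\}.
\]
By (iii), $\|x'-x\|=O(r)$ and $x'-x=t(\pi-\pi')+O(r^{3/2})$. Evaluating the gradients in $\pi'$ at $x$ instead of $x'$ changes $\pi'$ by $O(r)$. Hence $\dist(x'-x,D)=O(r^{3/2})$. On the other hand, (i) and Taylor's formula give $\langle\nabla f_i(x)-\nabla f_{i'}(x),x'-x\rangle=O(r^2)$. By (ii), the projection of $x'-x$ onto $D$ is $O(r^2)$.
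\end{proof}

We now define the perturbation. For $j\geq1$ let $r_j=16^{-(3/2)^j}$, so that $r_{j+1}=r_j^{3/2}\leq r_j/4$. Let $Z_j$ be a maximal $r_j$-separated subset of $\B$. Every point of $\B$ is then within $r_j$ of $Z_j$. For $z\in Z_j$ we call $B(z,3r_j)$ the \emph{cell} $(j,z)$. Fix a smooth function $\chi$ that equals one on $B(0,2)$ and is supported in $B(0,3)$, and put
\begin{equation}\label{probe}
u_i(x)=b_i+\langle a_i,x\rangle+\tfrac12\langle x,Q_ix\rangle+\sum_{j\geq1}\sum_{z\in Z_j}\chi\Big(\frac{x-z}{r_j}\Big)\langle\xi_i^{j,z},x-z\rangle.
\end{equation}
All coefficients are independent. The numbers $b_i$, vectors $a_i$ and symmetric matrices $Q_i$ are uniform on the respective unit balls, and $\xi_i^{j,z}$ is uniform on $B(0,\varepsilon_j)$.

A point lies in at most $7^n$ cells of level $j$, so the $m$-th derivatives of that level are $O(\varepsilon_jr_j^{1-m})$. We take $\varepsilon_j=2^{-j}r_j$ if $\nu=2$, and $\varepsilon_j=r_j^j$ if $\nu\geq3$. The series then converges in $C^\nu$, uniformly in the coefficients, and $u$ takes values in a compact set.

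In the rest of this section we fix $f^0\in C^\nu$ and $v\in\Omega$, and run the method on $f=f^0+u$. \emph{Probabilities and expectations in the proofs refer to $u$.} Let $k(j,z)$ be the first iteration, if any, that queries a point of the cell $(j,z)$. Induction on the queries in A\ref{A2} gives the following locality property.
\begin{itemize}
\item[(L)] Adding to $f$ a function supported in the cell $(j,z)$ changes neither $k(j,z)$, nor the first point queried in the cell, nor the pairs $(x_k,\delta_k)$ with $k\leq k(j,z)$.
\end{itemize}

\begin{lemma}\label{generic}
Assume that A\ref{A2} holds and $n\geq q$. For almost every $u$ the following hold.
\begin{itemize}
\item[a)] The gradients $\nabla f_i(x)$, $i\in I(x)$, are affinely independent at every $x\in\B$.
\item[b)] The function $\phi$ has at most countably many stationary points.
\item[c)] No query point is Pareto critical.
\item[d)] Let $\nu\geq3$ and $n\geq2q-1$. If $0\notin\partial\phi(x)$, $p\in\partial\phi(x)$, and $\sum_{i=1}^q\lambda_i\nabla f_i(x)=0$ for convex weights $\lambda_i$, then
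\[
\sum_{i=1}^q\lambda_i\nabla^2f_i(x)p\notin\spn\{\nabla f_1(x),\dots,\nabla f_q(x)\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
For a) and b), fix a set $I$ with $m$ elements, an index $l\in I$, and all coefficients except $(a_i,b_i)_{i\in I}$. The equations
\[
\nabla f_l(x)=\sum_{i\in I\setminus\{l\}}\mu_i\nabla f_i(x),\qquad f_i(x)=t\quad(i\in I)
\]
can be solved for $a_l$ and the $b_i$. They express $(a_i,b_i)_{i\in I}$ as a $C^1$ function of $(x,t,(\mu_i,a_i)_{i\in I\setminus\{l\}})$. Both spaces have dimension $m(n+1)$. Affine dependence of the active gradients gives a solution, for some $I$ and $l$, in the hyperplane $\sum\mu_i=1$. The image of this hyperplane is a null set, which proves a). Every stationary point of $\phi$ also gives a solution for some $I$ and $l$. By the area formula almost every fibre of the map is countable, which proves b).

Each query has finitely many predecessors. Every query point is therefore the first one in some small cell $(j,z)$ whose center is within $r_j$ of it. Fix this cell and all coefficients except $\xi_1^{j,z},\dots,\xi_q^{j,z}$. By (L) the point is then fixed, and its $i$-th gradient equals $\xi_i^{j,z}$ plus a fixed vector. Since $q\leq n$, these gradients are almost surely linearly independent. There are countably many cells, so c) follows.

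If d) fails at $x$, then $\lambda_l>0$ for some $l\notin I=I(x)$, and there are $\tau,\theta\in\R^{q-1}$ with
\[
\nabla f_l(x)=\sum_{i\neq l}\tau_i\nabla f_i(x),\qquad
\nabla^2f_l(x)p=\sum_{i\neq l}\big(\tau_i\nabla^2f_i(x)p+\theta_i\nabla f_i(x)\big).
\]
Fix $I$, $l$ and all coefficients except $(a_l,Q_l)$. These equations prescribe $a_l+Q_lx$ and $Q_lp$. Since $p\neq0$, they confine $(a_l,Q_l)$ to an affine subspace of codimension $2n$, which depends in a $C^1$ manner on $(x,p,\tau,\theta)$. By a), $x$ lies in the set where the $f_i$, $i\in I$, coincide and have affinely independent gradients. After extending these functions beyond $\B$, this is a fixed manifold of dimension $n-|I|+1$. The convex weights of $p$ add $|I|-1$ parameters. The total number of parameters is $n+2q-2<2n$, so the union of the subspaces is a null set.
\end{proof}

\begin{theorem}\label{main}
Assume that A\ref{A1}--A\ref{A2} hold and $n\geq q+1$. Then for almost every $f\in C^2$ the following is true with probability one: if the run is regular, the whole sequence $\{x_k\}$ converges to a point $x^*$ with $0\in\partial\phi(x^*)$.
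\end{theorem}
\begin{proof}
By A\ref{A2}, the set of pairs $(f,v)$ for which the conclusion fails is measurable. By Fubini's theorem, it suffices to prove the conclusion for fixed $f^0,v$ and almost every $u$. The accumulation points of a regular run form a connected set, because the run is bounded and $\delta_k\to0$. If the run does not stall, this set is countable by Lemmas \ref{stall} and \ref{generic} b), so it is a single stationary point of $\phi$. It remains to exclude stalling.

Fix $I$, an index $l\notin I$, and integers $M,J\geq1$. Let $f_l^{(j)}$ be $f_l$ with the levels above $j$ deleted from \eqref{probe}. Put $\Gamma_{j,z}=\Gamma(x_{k(j,z)},r_j)$, and $\Gamma_{j,z}=\emptyset$ if the cell is never queried. Call $(z_J,\dots,z_N)$, $z_j\in Z_j$, a \emph{chain} if for $J\leq j<N$
\begin{gather}
\|z_{j+1}-z_j\|\leq r_j+r_{j+1},\label{ch1}\\
\dist(z_{j+1},\Gamma_{j,z_j})\leq r_{j+1},\label{ch2}\\
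\dist\big(\nabla f_l^{(j)}(z_{j+1}),\spn\{\nabla f_i(z_{j+1}):i\neq l\}\big)\leq Mr_{j+1}.\label{ch3}
\end{gather}

We first show that stalling produces chains of every length. Suppose that Lemma \ref{generic} a) and c) hold and that a regular run stalls at $x^*$. Let $I=I(x^*)$. A vanishing convex combination of the gradients at $x^*$ has a positive weight at some $l\notin I$. Hence
\begin{equation}\label{dependent}
\nabla f_l(x^*)=\sum_{i\neq l}\tau_i\nabla f_i(x^*)\quad\text{for some }\tau\in\R^{q-1}.
\end{equation}
Choose $z_j\in Z_j$ within $r_j$ of $x^*$. Then \eqref{ch1} holds. Moving from $x^*$ to $z_{j+1}$ and deleting the levels above $j$ change the terms of \eqref{dependent} by $O(r_{j+1})$, which gives \eqref{ch3} for large $M$.

Since $x^*$ is not a query point, the indices $k=k(j,z_j)$ tend to infinity with $j$. Iteration $k$ queries a point within $4r_j$ of $x^*$. By Lemma \ref{stall} b),
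\[
\|x_k-x^*\|\leq\delta_k+4r_j\leq\tfrac12\|x_k-x^*\|+4r_j,
\]
so $s_k\leq Cr_j$. Lemmas \ref{stall} d) and \ref{generic} a) now give $x^*\in\Gamma_{j,z_j}$ for all $j\geq J$, if $M$ and $J$ are large. This proves \eqref{ch2}.

We next bound the number $Y_N$ of chains ending at level $N$, for fixed $I,l,M,J$. Take any $(z_J,\dots,z_N)$ satisfying \eqref{ch1}, and condition on all coefficients except $\xi=\xi_l^{N,z_N}$. The cells $(j,z_j)$ are nested, since $r_j+4r_{j+1}\leq2r_j$. By (L) and $l\notin I$, none of the sets $\Gamma_{j,z_j}$, $j\leq N$, depends on $\xi$. Neither does \eqref{ch3} for $j<N$. The conditioning therefore determines whether the tuple is a chain, and it determines $\Gamma_{N,z_N}$.

By Lemma \ref{cover} and the separation of $Z_{N+1}$, at most $Cr_N^{-1/2}$ points $z_{N+1}$ satisfy \eqref{ch1} and \eqref{ch2} for $j=N$. Each lies in the interior of $B(z_N,2r_N)$, so $\nabla f_l^{(N)}(z_{N+1})$ equals $\xi$ plus a fixed vector. Condition \eqref{ch3} then requires $\xi$ to be within $Mr_{N+1}$ of a fixed affine subspace of dimension at most $q-1\leq n-2$. Its conditional probability is at most $C(r_{N+1}/\varepsilon_N)^2=C4^Nr_N$. Summing over the tuples, we obtain
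\[
E(Y_{N+1})\leq C4^Nr_N^{1/2}\,E(Y_N).
\]
The factor on the right tends to zero, and $Y_J=|Z_J|$ is finite. Hence $E(Y_N)\to0$, and almost surely there are no chains beyond some length. There are countably many choices of $I,l,M,J$, which completes the proof.
\end{proof}

For smoother perturbations $\varepsilon_N$ is too small for this argument. We use instead that an inactive objective affects the iterates only through the outcomes of Step 3.

\begin{assumption}\label{A3}
We have $\gamma_2\geq2$. Given $v$ and $(x_{k'},\delta_{k'})_{k'\leq k}$, the model $\tilde m_{k,i}$ depends on $f$ only through $f_i$, and $d_k$ depends only on the restriction of $\tilde m_k$ to $B(0,\delta_k)$.
\end{assumption}

We also need the gradient accuracy
\begin{equation}\label{sharp}
\max_i\|g_i(x_k)-\nabla f_i(x_k)\|=o(\delta_k).
\end{equation}
The value $\gamma_2=2$ is the one used in \cite{SMOP}. The rest of A\ref{A3} holds if each objective is subsampled, with sample sizes depending on $k$ and $\delta_k$, and $d_k$ is a minimizer selected by a fixed rule. Condition \eqref{sharp} costs no extra samples. The sample size of \cite{SMOP} has order $\delta_k^{-4}(1+\sqrt{8\log(1/(1-\alpha_k))})^2$. For a fresh uniform sample of this size and bounded component gradients, the gradient error is $O(\delta_k^2)$ with probability at least $\alpha_k$, see \cite{RM}. Thus \eqref{sharp} holds almost surely by the Borel--Cantelli lemma.

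\begin{lemma}\label{linear}
Assume that A\ref{A1} holds and that $f$ has the property stated in Lemma \ref{generic} d). Suppose that a regular run satisfies \eqref{sharp} and stalls at a point $x^*$ that is not an iterate. Then $\omega_m(x_k)/s_k$ converges to some $\sigma\in(0,c_h]$.
\end{lemma}
\begin{proof}
Write $\omega(x_k)=\|\sum_i\lambda_i^k\nabla f_i(x_k)\|$ with convex weights. By Lemma \ref{stall} d),
\[
\nabla f_i(x_k)=\nabla f_i(x^*)+t_k\nabla^2f_i(x^*)\pi_k+o(s_k).
\]
Suppose that $\omega(x_k)=o(s_k)$ along a subsequence, on which we may assume $\lambda^k\to\lambda$ and $\pi_k\to p$. Then $\sum_i\lambda_i\nabla f_i(x^*)=0$. Project $\sum_i\lambda_i^k\nabla f_i(x_k)$ onto the orthogonal complement of the gradients at $x^*$ and divide by $t_k$. The limit contradicts Lemma \ref{generic} d). Hence $\liminf\omega(x_k)/s_k>0$.

At a late unsuccessful iteration $(\Theta+c_g)\delta_k\geq\omega(x_k)$, so $\delta_{k+1}/s_{k+1}$ is bounded away from zero. A successful iteration increases this ratio. With Lemma \ref{stall} b), we get $cs_k\leq\delta_k\leq s_k/2$ for some $c>0$ and all large $k$.

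Next we show that $(x_k-x^*)/s_k$ converges. Unsuccessful iterations do not change this vector, so for this purpose we number the successful ones consecutively. Then $s_k/2\leq s_{k+1}\leq(1-c)s_k$. Apply the second inequality of Lemma \ref{stall} c) at $k$ with $p=p_{k-1}$, and at $k-1$ with $p=p_k$. Their sum is $\langle p_{k-1}-p_k,d_k\rangle\leq Cs_k^2$. By the first inequality of c),
\[
\|p_k\|^2-\|p_{k-1}\|^2+\|p_k-p_{k-1}\|^2=2\langle p_k-p_{k-1},p_k\rangle\leq Cs_k^{1/2}.
\]
The right-hand side is summable, so $p_k-p_{k-1}\to0$. Summing the remaining steps and using the geometric decay of $s_k$, we obtain
\[
(x_{k+1}-x^*)/s_{k+1}=p_k/\|p_k\|+o(1).
\]
By c), every accumulation point $\bar p$ of $\{p_k\}$ therefore satisfies $\langle p-\bar p,\bar p\rangle\leq0$ for all $p\in\partial\phi(x^*)$. So the points of this polytope with $\langle p,\bar p\rangle=\|\bar p\|^2$ form a face, and $\bar p$ is the point of least norm in that face. There are finitely many faces and the set of accumulation points is connected. Thus $p_k$ converges, and $(x_k-x^*)/s_k$ tends to a unit vector $w$.

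In the original numbering, $\omega(x_k)=\psi(s_k)+o(s_k)$, where
\[
\psi(s)=\dist\big(0,\co\{\nabla f_i(x^*)+s\nabla^2f_i(x^*)w:i=1,\dots,q\}\big).
\]
The function $\psi(s)/s$ is semialgebraic with values in $[0,c_h]$, so it has a limit $\sigma$ as $s\downarrow0$. We have shown that $\sigma>0$. Finally, $\omega_m(x_k)-\omega(x_k)=o(s_k)$ by \eqref{sharp}.
\end{proof}

\begin{theorem}\label{smooth}
Assume that A\ref{A1}--A\ref{A3} hold, $n\geq2q-1$ and $3\leq\nu\leq\infty$. Then for almost every $f\in C^\nu$ the following is true with probability one: if the run is regular and satisfies \eqref{sharp}, the whole sequence $\{x_k\}$ converges to a stationary point of $\phi$.
\end{theorem}
\begin{proof}
As before, it suffices to exclude stalling for fixed $f^0,v$ and almost every $u$. Suppose that the conclusions of Lemma \ref{generic} hold and that such a run stalls at $x^*$. Take $I=I(x^*)$ and $l\notin I$ as in \eqref{dependent}. Put $\zeta=1/(5\gamma_2)$. With $\sigma$ from Lemma \ref{linear} we have $\Theta/\sigma>1$, so there is a rational $\Lambda\geq1$ with $|\Lambda-\Theta/\sigma|<\zeta$.

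Since $x^*$ is not a query point, Lemmas \ref{stall} and \ref{linear} provide an integer $M$ and a small cell $(j,z)$ with $x^*\in B(z,r_j)$ such that, for all $k\geq k_0:=k(j,z)$:
\begin{itemize}
\item[(P1)] iteration $k$ is successful if $s_k>(\Lambda+\zeta)\delta_k$, and unsuccessful if $s_k<(\Lambda-\zeta)\delta_k$;
\item[(P2)] $\tilde m_k=\max_{i\in I}\tilde m_{k,i}$ on $B(0,\delta_k)$, and $\gamma_2\delta_k\leq\delta_{\max}$;
\item[(P3)] $s_k\leq1$ and $x^*\in\Gamma(x_k,s_k)$.
\end{itemize}
There are countably many choices of $I,l,\Lambda,M,j,z$. Fix one, and fix all coefficients except $\xi=\xi_l^{j,z}$. Consider those $\xi$ for which the run is regular and stalls at a point $x^*\in B(z,r_j)$ with \eqref{dependent} and (P1)--(P3). Let $\mathcal E$ be the set of these limits. We must show that these $\xi$ form a null set. By (L), all these runs have the same $k_0$, and the same iterates and radii up to $k_0$. By (P2) and A\ref{A3}, two of them continue to agree as long as their outcomes in Step 3 agree.

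Let $\bar\delta=\gamma_2^{-N}\delta_{k_0}$ with $N$ large. The \emph{record} of a run is its sequence of outcomes from $k_0$ until the radius first equals $\bar\delta$. During this time the radii belong to $\delta_{k_0}\gamma_2^{\mathbb Z}\cap[\bar\delta,\delta_{\max}]$, a set of at most $N+C$ values. Divide the runs into $O(\gamma_2^N)$ classes, in each of which $s_{k_0}$ varies by at most $\zeta\bar\delta$. Among the runs of one class with the same outcomes before iteration $k$ of the record, $s_k$ varies by at most $\zeta\delta_k$. If two of them have different outcomes at $k$, then by (P1) all of them satisfy
\begin{equation}\label{tie}
|s_k-\Lambda\delta_k|\leq2\zeta\delta_k.
\end{equation}

Along one run, \eqref{tie} occurs at most once for each value of the radius. Indeed, $\gamma_2(\Lambda-2\zeta)>\Lambda+\zeta$, so \eqref{tie} and (P1) imply that iteration $k$ or $k+1$ is successful. This lowers $s_k$ by at least $\delta_k/\gamma_2>4\zeta\delta_k$ before the same radius is used again. The records of a class thus form a binary tree with at most $N+C$ branchings on each path. In total there are $O(2^N\gamma_2^N)$ records.

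A record determines the iterate $x_k$ at its end. Its last outcome is a failure, so there $s_k\leq r:=(\Lambda+\zeta)\gamma_2\bar\delta$, and $x^*\in\Gamma(x_k,r)$ by (P3). By Lemma \ref{cover}, $\mathcal E$ is covered by $O(2^N\gamma_2^{3N/2})$ sets of diameter $O(\gamma_2^{-3N/2})$. Since $\gamma_2\geq2$, its upper box dimension is at most $5/3$.

On $B(z,r_j)$ we have $\nabla f_l=\xi+\nabla h$, where $h$ does not depend on $\xi$. By \eqref{dependent},
\[
\xi=\sum_{i\neq l}\tau_i\nabla f_i(x^*)-\nabla h(x^*).
\]
Thus $\xi$ lies in the image of $\mathcal E\times\R^{q-1}$ under a fixed locally Lipschitz map. This image has Hausdorff dimension at most $q+2/3$. Since $n\geq2q-1\geq q+1$, it is a null set.
\end{proof}

For strongly convex objectives, the limit in both theorems is the unique minimizer of $\phi$. Since countable unions of shy sets are shy, this holds simultaneously for any countable list of starting points chosen in advance. In this regime, neither restarting nor resampling changes the limit.

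\section{Examples}
We now show that stalling is stable when $n\leq q$. The Pareto critical set can then contain a hypersurface, which the iterates are unable to cross.

\begin{proposition}\label{wall}
Assume that A\ref{A1} holds, $\|\nabla^2f_i\|\leq c_h$ on $\B$ for all $i$, and $B(x_0,\varrho+\delta_{\max})\subset\B$. Let $h$ be a $C^1$ function on $U=B(x_0,\varrho)$ whose zeros are Pareto critical. Suppose that $\kappa^3\geq2c_0\varrho>0$, that $0<h(x_0)<\kappa\varrho/2$, and that for all $x,y\in U$
\begin{gather*}
I(x)=\{1\},\qquad\|\nabla f_1(x)\|\geq\kappa,\qquad\|\nabla h(y)\|\leq1,\\
\langle\nabla h(y),\nabla f_1(x)\rangle\geq2\kappa\|\nabla f_1(x)\|.
\end{gather*}
Then every run whose iterations are all accurate stalls at a point of $U$.
\end{proposition}
\begin{proof}
We prove by induction that $0<h(x_k)\leq h(x_0)-\kappa\|x_k-x_0\|$. If this holds at $k$, then $\|x_k-x_0\|<\varrho/2$. In the direction $-\nabla f_1(x_k)$ the function $h$ decreases at rate at least $2\kappa$, so it has a zero within $\varrho/4$ of $x_k$. If iteration $k$ is successful, Lemma \ref{success} shows that $\delta_k<\varrho/4$ and that $B(x_k,\delta_k)\subset U$ contains no zero of $h$. Hence $h(x_{k+1})>0$. By \eqref{direction}, $d_k$ is within $\kappa\delta_k$ of $-\delta_k\nabla f_1(x_k)/\|\nabla f_1(x_k)\|$. Thus $h(x_{k+1})\leq h(x_k)-\kappa\delta_k$, which completes the induction. The run is regular and stays in $U$, where $\phi$ has no stationary point. Lemma \ref{stall} gives the result.
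\end{proof}

Suppose that the zeros of $h$ near a point $\bar x$ are Pareto critical, and that
\begin{equation}\label{transversal}
h(\bar x)=0,\qquad I(\bar x)=\{1\},\qquad\langle\nabla h(\bar x),\nabla f_1(\bar x)\rangle>0.
\end{equation}
Rescale $h$, and choose first $\kappa$ and then $\varrho$ small. All inequalities involving $h$ or $\kappa$ in the proposition then hold strictly for every $x_0$ close enough to $\bar x$ with $h(x_0)>0$.

\begin{theorem}\label{negative}
Assume that A\ref{A1} holds, $n\leq q$, and $B(x_0,\delta_{\max})$ lies in the interior of $\B$. For every $2\leq\nu\leq\infty$ there is a nonempty open set of strongly convex problems in $C^\nu$, with $\omega(x_0)>0$, on which every run whose iterations are all accurate stalls. If iteration $k$ is accurate with conditional probability at least $\alpha_k^q>0$ and $\sum_k(1-\alpha_k^q)<\infty$, the probability of stalling is at least $\prod_k\alpha_k^q>0$.
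\end{theorem}
\begin{proof}
Take a symmetric positive definite matrix $A$ with $\|A\|<c_h$ and $A_{n1}>0$. Let
\[
f_i(x)=b_i+\langle a_i,x\rangle+\tfrac12\langle x,Ax\rangle,\qquad b_1=1,\quad b_2=\dots=b_q=0.
\]
If $n=1$, take $a_1=1$, all other $a_i=0$, and $h=f_2'$. The zeros of $h$ are Pareto critical. If $n\geq2$, let $e_i$ be the coordinate vectors, and take $a_i=e_i$ for $i<n$ and $a_i=-(e_1+\dots+e_{n-1})$ for $i\geq n$. Put
\[
h=\det(\nabla f_1,\dots,\nabla f_n),
\]
which for this problem equals $n\langle e_n,Ax\rangle$. At the origin the kernel of the matrix is spanned by $(1,\dots,1)^T$. Every nearby singular matrix therefore has a positive vector in its kernel. So the zeros of $h$ near the origin are Pareto critical, for $f$ and for all problems close to $f$ in $C^2$.

In both cases \eqref{transversal} holds at $\bar x=0$. Where $h>0$, all gradients have a positive last coordinate, so $\omega>0$. Translate the problem so that $x_0$ is such a point, close to $\bar x$. Since $h$ depends continuously in $C^1$ on $f\in C^2$, the hypotheses of Proposition \ref{wall} persist on a neighborhood of $f$, as do strong convexity and $\omega(x_0)>0$. The probability bound follows by successive conditioning.
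\end{proof}

Condition \eqref{transversal} can be checked by hand. Consider the benchmark SP1 from \cite{SMOP},
\[
f_1(x)=(x_1-1)^2+(x_1-x_2)^2,\qquad f_2(x)=(x_2-3)^2+(x_1-x_2)^2.
\]
At $\bar x=\frac1{11}(23,27)^T$ we have $f_1>f_2$ and $\nabla f_1=-2\nabla f_2=\frac8{11}(2,1)^T$. The derivative of $h=-\det(\nabla f_1,\nabla f_2)$ along $(2,1)^T$ is $56/11$. Under A\ref{A1}, with $c_h\geq3+\sqrt5$ and accurate iterations, Algorithm 1 therefore stalls on SP1 from an open set of starting points.

Exceptional problems also exist when $n\geq q+1$. Take the planar example of Theorem \ref{negative} and add $\frac{c_h}2\|y\|^2$ to every objective, where $y\in\R^{n-2}$. With exact linear models and $c_s=0$, a run started at $y=0$ stays there and stalls. Hence ``almost every'' cannot be replaced by ``every'' in Theorems \ref{main} and \ref{smooth}.

\section{Conclusion}
When its subproblems are solved accurately, SMOP converges to a single stationary point of the largest objective for almost every $C^2$ problem exactly when the variables outnumber the objectives. Otherwise its acceptance test can turn the Pareto critical set into a barrier. For two objectives and subsampled models, the threshold is $n=3$ in every smoothness class. For $q\geq3$ we have not settled the range $q+1\leq n\leq2q-2$ in the classes $C^\nu$ with $\nu\geq3$. There Lemma \ref{generic} d) no longer excludes a tangential approach to the Pareto critical set.

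\end{document}
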